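# On the latent dimension that deep generative networks need for approximation in $f$-divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Wasserstein distance, ReLU networks can push any absolutely continuous distribution on the line arbitrarily close to any compactly supported distribution on $\mathbb R^d$. In $f$-divergences, the source is known to need at least $d$ dimensions when the target has a density. We ask how many dimensions are enough if the source is still only assumed to be absolutely continuous. For bounded divergences the answer is $d$, and for the reverse Kullback–Leibler divergence no dimension is enough. For the Kullback–Leibler divergence itself, the answer depends on the activation. It is exactly $d+1$ for activations such as tanh, GELU and squared ReLU. For ReLU it is at least $d+2$, with equality for $d\le3$, and at most $d+2+\lceil\log_2d\rceil$. The obstruction is a Besicovitch set: with a typical source on $\mathbb R^{d+1}$, every ReLU network gives infinite divergence for every target with a continuous density. Conversely, we prove that a natural universality property of ReLU generators with $k$ extra dimensions is equivalent to a form of the $(d+k,k)$-Besicovitch conjecture.

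## 1 Introduction

A deep generative model produces a sample by applying a neural network $\phi:\mathbb R^m\to\mathbb R^d$ to noise drawn from a source distribution $\nu$. Yang, Li and Wang (2022) showed that almost nothing is required of the source when the error is measured by a Wasserstein distance or by maximum mean discrepancy. One dimension suffices, and $\nu$ may be any absolutely continuous distribution.

For $f$-divergences they obtained only a necessary condition: $m$ must be at least the intrinsic dimension of the target. Is this condition sufficient? If not, can a few more latent dimensions make up for an arbitrary source? And does the activation function matter?

### 1.1 Our contributions

We consider targets $\mu$ on $\mathbb R^d$ with a bounded, compactly supported density. We study the least $m$ for which $D_f(\mu\|\phi_\#\nu)$ can be made arbitrarily small, for every such target and every absolutely continuous source on $\mathbb R^m$. The answers are as follows.

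| Divergence | ReLU, leaky ReLU | tanh, GELU, ELU, squared ReLU |
|---|---|---|
| total variation, Hellinger, Jensen–Shannon | $d$ | $d$ |
| Kullback–Leibler (KL), $\chi^2$ | $d+2$ if $d\le3$; always between $d+2$ and $d+2+\lceil\log_2d\rceil$ | $d+1$ |
| reverse KL | $\infty$ | $\infty$ |

The middle row is the main result, and it contains the divergence minimized by maximum likelihood. For ReLU networks it raises the known necessary condition from $m\ge d$ to $m\ge d+2$. Below this threshold, a single source makes the divergence infinite for networks of every size. Such sources are typical in the sense of Baire category, and they can have positive densities.

For activations that are not piecewise linear, the answer is exact in every dimension and the proof is self-contained. For ReLU we do not determine the exact value when $d\ge4$. We show instead that the value $d+2$ follows from the Kakeya maximal conjecture and implies the $(d+2,2)$-Besicovitch conjecture, and we give an exact equivalence of the same kind.

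Finally, in the dimensions covered by our upper bounds for ReLU, we bound the cost of a rough source. In KL divergence, a square integrable density on the cube is as good as uniform noise, up to an error that is exponentially small in the number of added layers.

### 1.2 Related work

Most approximation results for generative networks concern Wasserstein distances. Bailey and Telgarsky (2018) and Perekrestenko, Eberhard and Bölcskei (2021) use space-filling constructions with a uniform source. Yang, Li and Wang (2022) allow any absolutely continuous source. Dahal et al. (2022) and Wang et al. (2025) treat targets on manifolds. The necessary condition for $f$-divergences in Yang, Li and Wang (2022) follows an argument of Arjovsky and Bottou (2017).

Stronger metrics have been studied for normalizing flows, where $m=d$. Ishikawa et al. (2023) and Ruiz-Balet and Zuazua (2024) prove universality in total variation, so the first row of our table is not surprising. Álvarez-López, Geshkovski and Ruiz-Balet (2024) obtain approximation in KL divergence under an assumption comparing the tails of the source and target densities. We are not aware of earlier work in which more than $d$ dimensions are shown to be necessary for the problem considered here.

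Besicovitch (1928) constructed null sets containing a unit segment in every direction. It is an old observation that they yield sets of positive measure whose projections all have empty interior; see Mattila (2015). That observation is the starting point of our lower bound. The analogous sets for $k$-planes are conjectured not to exist when $k\ge2$. Cases were proved by Marstrand (1979), Falconer (1980), Bourgain (1991) and Oberlin (2007, 2010); see Li (2026) for recent work. Our upper bound for ReLU quotes maximal inequalities from this literature, and we make no new claim about the conjecture itself.

For the other activations we prove an estimate for averages along random curves in $\mathbb R^{d+1}$. In the plane, the effect of curvature is well known (Bourgain 1986; Chen, Guo and Yang 2023). Our selection of separated intervals is in the spirit of Bourgain and Guth (2011). Over finite fields, Dvir and Wigderson (2011) replaced lines by curves to merge random sources, and Dhar and Dvir (2022) related pointwise guarantees for linear hashing to Kakeya sets.

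### 1.3 Notation and definition

We write $|S|$ for Lebesgue measure, $|A|$ for the Euclidean norm of a vector or matrix, and $x_+=\max\{x,0\}$. The uniform distribution on $S$ is $U_S$, and $U_d=U_{[0,1]^d}$. The push-forward of $\nu$ is $\phi_\#\nu(S)=\nu(\phi^{-1}(S))$. The total variation distance is $\mathrm{TV}(\mu,\gamma)=\sup_S|\mu(S)-\gamma(S)|$.

**Definition 1.1 (Activations and networks).** An *activation* is a continuous, non-affine function $\sigma:\mathbb R\to\mathbb R$ such that $\mathbb R$ is a finite union of intervals, on each of which $\sigma$ agrees with a function in $C^\infty(\mathbb R)$. It is *curved* if it is not piecewise linear. A *network* with $L$ hidden layers is a map
$$\phi=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,$$
where the $A_\ell$ are affine and $\sigma$ acts coordinatewise. We write $\mathcal{NN}(W,L)$ for the ReLU networks with at most $L$ hidden layers, each of width at most $W$.

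Every network $\phi$ is locally Lipschitz. Fixing one piece of $\sigma$ at each neuron gives finitely many smooth maps $\phi_i$, which we call *branches*. At each point, $\phi$ agrees with one of them. If $\sigma$ is piecewise linear, we take the branches to be affine.

Let $\Theta_N$ be the set of networks whose width, depth and parameters are all bounded by $N$ in absolute value. It is compact under locally uniform convergence. For a closed set $S$, the map $(\phi,\nu)\mapsto\phi_\#\nu(S)$ is upper semicontinuous by the portmanteau theorem, where $\nu$ varies in total variation.

**Definition 1.2 ($f$-divergence).** Let $f:(0,\infty)\to\mathbb R$ be convex and not affine, with $f(1)=0$. Put $f(0)=\lim_{t\downarrow0}f(t)$ and $f^*(0)=\lim_{t\to\infty}f(t)/t$. If $\mu$ and $\gamma$ have densities $p$ and $q$ with respect to a measure $\tau$, then
$$D_f(\mu\|\gamma)=\int_{q>0}f(p/q)\,q\,d\tau+f^*(0)\,\mu(q=0).$$

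The KL divergence has $f(t)=t\log t$, so $f(0)<\infty=f^*(0)$. The reverse KL divergence has $f(t)=-\log t$, so $f(0)=\infty$.

Adding a multiple of $t-1$ to $f$ changes neither $D_f$ nor the finiteness of $f(0)$ and $f^*(0)$. We therefore assume that $f\ge0$. Jensen's inequality then gives, for every Borel set $S$,
$$D_f(\mu\|\gamma)\ge\gamma(S)\,f\big(\mu(S)/\gamma(S)\big),\tag{1}$$
where the right side means $f^*(0)\mu(S)$ if $\gamma(S)=0$. Since $f(t)/t$ is nondecreasing on $[1,\infty)$, it follows that
$$D_f(\mu\|\gamma)\ge\mu(S)\,f(t)/t\qquad\text{whenever }t\ge1\text{ and }\gamma(S)\le\mu(S)/t.\tag{2}$$

## 2 Approximation capacity in $f$-divergences

### 2.1 The critical latent dimension

**Definition 2.1 (Critical dimension).** The dimension $m$ *suffices* if
$$\inf_\phi D_f(\mu\|\phi_\#\nu)=0$$
for every absolutely continuous distribution $\nu$ on $\mathbb R^m$ and every distribution $\mu$ on $\mathbb R^d$ with a bounded, compactly supported density. The infimum is over networks of all sizes with activation $\sigma$. The least such $m$ is denoted by $m^*=m^*(\sigma,f,d)$, and $m^*=\infty$ if there is none.

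A network can ignore input coordinates, so every $m\ge m^*$ suffices. Compact support is a natural restriction, since a compactly supported source generates only compactly supported distributions.

**Theorem 2.2.** *Let $d\ge1$.*

1. *If $f(0)<\infty$ and $f^*(0)<\infty$, then $m^*=d$.*
2. *If $f(0)=\infty$, then $m^*=\infty$.*
3. *If $f(0)<\infty=f^*(0)$ and $\sigma$ is curved, then $m^*=d+1$.*
4. *If $f(0)<\infty=f^*(0)$ and $\sigma$ is piecewise linear, then*
$$d+2\le m^*\le d+2+\lceil\log_2d\rceil .$$
*Moreover, $m^*=d+2$ for $d\le3$. Under the Kakeya maximal conjecture, $m^*=d+2$ for every $d$.*

For targets with such a density on an $s$-dimensional affine subspace, the theorem holds with $s$ in place of $d$. Indeed, projecting the output onto that subspace does not increase the divergence.

The idea is as follows. Networks can match a target in total variation, but an arbitrary source leaves small holes in the generated density. When $f^*(0)=\infty$, any hole is infinitely expensive. With $k$ extra dimensions, the generated density at $y$ is an integral over the $k$-dimensional fibre $\phi^{-1}(y)$. The holes disappear if every fibre spends little time in them. The fibres of a ReLU network are piecewise flat, and a set of very small volume can contain a segment in every direction. Curved fibres are harder to trap.

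The lower bounds hold in a strong form. Call a target *solid* if it dominates a positive multiple of Lebesgue measure on some ball. This includes $U_d$ and every distribution with a continuous density. Call a source $\nu$ *blocked* if
$$D_f(\mu\|\phi_\#\nu)=\infty\qquad\text{for every solid }\mu\text{ and every network }\phi .$$

**Theorem 2.3.** *Let $f^*(0)=\infty$. Suppose that $m\le d$, or that $m=d+1$ and $\sigma$ is piecewise linear.*

1. *For every $\epsilon\in(0,1)$, there is a compact set $E\subseteq[0,1]^m$ with $|E|>1-\epsilon$ such that $U_E$ is blocked.*
2. *In the space of absolutely continuous distributions on $\mathbb R^m$ with the total variation metric, there is a dense $G_\delta$ set of sources that are blocked and have almost everywhere positive densities.*

By the second statement, the failure is not merely a matter of supports. The next proposition, proved in the appendix, shows that the second extra dimension is needed only when the coordinates of the source are dependent.

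**Proposition 2.4.** *Let $f(0)<\infty=f^*(0)$. If Definition 2.1 is restricted to sources with independent coordinates, then the least dimension that suffices is $d+1$, for every activation.*

### 2.2 ReLU networks and Besicovitch sets

**Definition 2.5 (Besicovitch sets).** An *$(n,k)$-Besicovitch set* is a Borel null set in $\mathbb R^n$ that contains a $k$-dimensional disc of diameter one parallel to every $k$-dimensional subspace. A *weak $(n,k)$-Besicovitch set* is a Borel null set that meets some translate of every $k$-dimensional subspace in positive $k$-dimensional measure.

**Theorem 2.6.** *Let $\sigma$ be piecewise linear and $k\ge1$. The following are equivalent.*

(a) *$m^*(\sigma,f,d)\le d+k$ for every $f$ with $f(0)<\infty$.*

(b) *There is no weak $(d+k,k)$-Besicovitch set.*

*Moreover, if $m^*(\sigma,f,d)\le d+k$ for a single $f$ with $f^*(0)=\infty$, such as KL, then there is no $(d+k,k)$-Besicovitch set.*

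Thus every upper bound in Theorem 2.2(4) is also a theorem about Besicovitch sets. We now state the known results that we use.

For a function $F$ on $\mathbb R^n$, let $F^*_\delta(e)$ be the supremum of the averages of $|F|$ over tubes of length one, radius $\delta$ and direction $e$. The *Kakeya maximal estimate at exponent $p$* asserts that
$$\|F^*_\delta\|_{L^p(S^{n-1})}\le C_\epsilon\,\delta^{1-n/p-\epsilon}\,\|F\|_p\qquad\text{for all }\epsilon>0,\ 0<\delta<1.$$
The Kakeya maximal conjecture is the case $p=n$. The estimate is known for $n=p=2$ (Córdoba 1977), for $n=3$ and $p=5/2$ (Wolff 1995), and for $n=4$ and some $p>3$ (Katz and Zahl 2021).

The following proposition combines Theorem 1.1 and Proposition 3.1 of Oberlin (2007), both of which build on Bourgain (1991). Here $\mathrm{Gr}(n,k)$ is the Grassmannian with its invariant probability measure.

**Proposition 2.7.** *Suppose that one of the following holds:*

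- *$k\ge4$ and $d<\frac73\,2^{k-2}$;*
- *$k=2$ and the Kakeya maximal estimate holds in $\mathbb R^{d+1}$ at some exponent that exceeds $d$ and is at least $2$.*

*Then there are $p\in[1,\infty)$ and $C$ such that every Borel function $F\ge0$ supported in the unit ball of $\mathbb R^{d+k}$ satisfies*
$$\int_{\mathrm{Gr}(d+k,k)}\Big(\sup_z\int_{z+V}F\Big)\,dV\le C\|F\|_p.\tag{3}$$

In particular, (3) holds for $k=2$ when $d\le3$, and for $k=2+\lceil\log_2d\rceil$ when $d\ge3$.

### 2.3 Bounds in terms of width and depth

When (3) holds, a rough source can be repaired by a small network.

**Theorem 2.8.** *Suppose that (3) holds, and let $m=d+k$. There are $C,c>0$, depending only on $d$ and $k$, with the following property. Let $\nu$ have a density $\rho\in L^2([0,1]^m)$, and let $W\ge2m$ and $L\ge1$. Then some $\psi\in\mathcal{NN}(W,L)$ satisfies*
$$\psi_\#\nu\ge(1-\Delta)\,U_d,\qquad\Delta=C\big(\|\rho\|_2^2\,\lfloor W/m\rfloor^{-L}\big)^c .$$
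*If $\Delta\le1/2$, then for every target $\mu$ and every $L'\ge1$,*
$$\inf_{\phi\in\mathcal{NN}(W,L+L')}\mathrm{KL}(\mu\|\phi_\#\nu)\le\inf_{\phi\in\mathcal{NN}(W,L')}\mathrm{KL}(\mu\|\phi_\#U_d)+2\Delta .$$

For example, let $d\le3$, let the target be $U_d$, and consider sources on the unit cube with density at most $2$. In latent dimension $d+1$, the KL error can be infinite for all ReLU networks. In latent dimension $d+2$, width $2d+4$ and depth $L$ give error $O(e^{-c'L})$ for large $L$, uniformly over these sources.

## 3 Proofs of main theorems

### 3.1 Approximation in total variation

The first lemma collects standard facts about networks. Its proof is in the appendix.

**Lemma 3.1.**

(a) *Let $\sigma$ be piecewise linear. If $F$ is affine on each of finitely many disjoint closed boxes, then some network with two hidden layers agrees with $F$ on their union.*

(b) *Let $\sigma$ be curved. Let $F$ be a smooth map, $K$ a closed ball, $r\in\mathbb N$ and $\epsilon>0$. For every sufficiently large $L$, some network with exactly $L$ hidden layers is smooth near $K$ and within $\epsilon$ of $F$ in $C^r(K)$.*

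**Lemma 3.2.** *Let $\nu$ and $\gamma$ be absolutely continuous distributions on $\mathbb R^m$, and let $\epsilon>0$. There are a finite union $K$ of disjoint closed boxes and a map $F:K\to\mathbb R^m$, affine on each box, with the following property. Every Borel map $\Psi:\mathbb R^m\to\mathbb R^m$ that is sufficiently close to $F$ in $C^1(K)$ satisfies $\mathrm{TV}(\Psi_\#\nu,\gamma)<\epsilon$.*

*Proof.* Approximate $\nu$ and $\gamma$ within $\epsilon/4$ by finite mixtures $\sum_i\alpha_iU_{P_i}$ and $\sum_j\beta_jU_{R_j}$ of uniform distributions on boxes. We may take the $P_i$ to have disjoint interiors and all weights to be positive. Cut $P_i$ into slabs of volumes $\beta_j|P_i|$, and shrink them slightly to disjoint closed boxes $Q_{ij}$. Then $\nu$ is within $\epsilon/2$ of $\sum_{i,j}\alpha_i\beta_jU_{Q_{ij}}$. Let $F$ map $Q_{ij}$ affinely onto $R_j$.

Let $\Psi\to F$ in $C^1(Q_{ij})$. Since $Q_{ij}$ is convex, $\Psi$ is eventually injective on it. The density of $\Psi_\#U_{Q_{ij}}$ is then at most $(1+o(1))/|R_j|$, and it vanishes outside an $o(1)$-neighbourhood of $R_j$. Hence $\Psi_\#U_{Q_{ij}}\to U_{R_j}$ in total variation. The lemma follows because push-forwards do not increase total variation. ∎

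The map $F$ extends smoothly to $\mathbb R^m$. By Lemma 3.1, we can therefore take $\Psi$ to be a network, for any activation.

### 3.2 From total variation to pointwise bounds

Let $u:[0,1]^k\to\mathbb R^n$ be continuous. For $A\in\mathbb R^{d\times n}$ and a bounded integrable Borel function $w$ on $\mathbb R^d\times[0,1]^k$, put
$$T_Aw(y)=\int_{[0,1]^k}w\big(y-Au(t),t\big)\,dt .$$
This is the density of the push-forward of $w(x,t)\,dx\,dt$ under $(x,t)\mapsto x+Au(t)$. In particular, $T_A$ is a contraction in $L^1$.

**Definition 3.3 (Smoothing map).** The map $u$ is *smoothing* if for all $R,\eta>0$ there is $\epsilon>0$ with the following property. Whenever $0\le w\le1$, $w$ vanishes for $|x|>R$, and $\|w\|_1\le\epsilon$, there is a matrix $A$ with
$$|A|\le\eta\qquad\text{and}\qquad\|T_Aw\|_{L^\infty}\le\eta .$$

**Lemma 3.4.** *Let $f(0)<\infty$. Suppose that $\sigma$ is piecewise linear and $u(t)=t$ is smoothing on $[0,1]^k$, or that $\sigma$ is curved and some network $u$ is smoothing on $[0,1]^k$. Then $m^*\le d+k$.*

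*Proof.* Let $\nu$ be absolutely continuous on $\mathbb R^{d+k}$.

*Step 1: a pointwise lower bound.* We claim that for every continuous, compactly supported probability density $h$ on $\mathbb R^d$ and every $\eta'>0$, some network satisfies
$$\phi_\#\nu\ge(h(y)-\eta')_+\,dy.\tag{4}$$

Let $H=\max h$, and suppose that $h$ vanishes for $|x|>R$. Given $\eta$, take $\epsilon$ from Definition 3.3. Apply Lemma 3.2 to $\gamma=h(x)\,dx\otimes U_k$. This gives $\Psi=(\Psi',\Psi'')$, with values in $\mathbb R^d\times\mathbb R^k$, such that $\mathrm{TV}(\Psi_\#\nu,\gamma)\le H\epsilon$.

We can arrange that $\phi=\Psi'+Au(\Psi'')$ is a network for every $A$. In the piecewise linear case this is immediate. In the curved case, use Lemma 3.1(b) separately for $\Psi'$ and $\Psi''$, choosing the depth of $\Psi'$ to be the sum of the depths of $\Psi''$ and $u$.

The minimum of the measures $\Psi_\#\nu$ and $\gamma$ has a density $h(x)-Hw(x,t)$ on $\mathbb R^d\times[0,1]^k$, where $0\le Hw\le h$ and $\|w\|_1\le\epsilon$. Choose $A$ for this $w$. Then $\phi_\#\nu$ dominates the nonnegative density
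$$\int_{[0,1]^k}h(y-Au(t))\,dt-H\,T_Aw(y)\ \ge\ h(y)-\omega_h(\eta\|u\|_\infty)-H\eta\quad\text{a.e.},$$
where $\omega_h$ is the modulus of continuity of $h$. Taking $\eta$ small proves (4).

*Step 2: the divergence.* Put $g(t)=\big(f(t)+f(0)(t-1)\big)/t$. The numerator is convex, vanishes at $0$ and $1$, and defines the same divergence as $f$. Hence $g$ is continuous and nondecreasing, with $g(1)=0$. Let $p_\mu$ be the density of the target, and let $q$ be the density of the absolutely continuous part of $\phi_\#\nu$. If $q>0$ holds $\mu$-almost everywhere, then
$$D_f(\mu\|\phi_\#\nu)=\int g(p_\mu/q)\,d\mu .$$

Let $h_0$ be a continuous, compactly supported probability density that is positive on the support of $\mu$. Let $p_j$ be compactly supported mollifications of $p_\mu$ that converge to it almost everywhere. For $\delta\in(0,1)$, put $h_j=(1-\delta)p_j+\delta h_0$. On the support of $\mu$, these functions are bounded below uniformly in $j$. By (4), we can achieve $q\ge(1-\delta)h_j$ there. Bounded convergence now gives
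$$\inf_\phi D_f(\mu\|\phi_\#\nu)\le\lim_{j\to\infty}\int g\Big(\frac{p_\mu}{(1-\delta)h_j}\Big)_+d\mu\le g\big((1-\delta)^{-2}\big).$$
Let $\delta\to0$. ∎

The next theorem shows that a single curved direction is smoothing, whatever the dimension $d$.

**Theorem 3.5.** *Let $n=2d+2$. Every curve $u:[0,1]\to\mathbb R^n$ that is sufficiently close in $C^{n-1}$ to $(1,t,\dots,t^{n-1})$ is smoothing.*

*Proof.* Fix $R$ and $\eta$. Let $A$ have independent $N(0,\tau^2)$ entries, where $\tau>0$ is so small that $\mathbb P(|A|>\eta)<1/3$. Below, constants may depend on $d,u,R,\eta,\tau$, but not on $w$, $y$ or $j$.

*Step 1: conditional variances.* We first show that, for distinct $t_1,\dots,t_n\in[0,1]$,
$$\operatorname{dist}\big(u(t_n),\operatorname{span}\{u(t_1),\dots,u(t_{n-1})\}\big)\ge c\prod_{i<n}|t_n-t_i|.\tag{5}$$

Let $D$ be the matrix whose $i$-th row is the divided difference $u[t_1,\dots,t_i]$. For the curve $(1,t,\dots,t^{n-1})$, it is triangular with unit diagonal and bounded entries. A divided difference is bounded by the supremum of the derivative of the same order. So for $u$ close to that curve, $|D^{-1}|\le C$ uniformly in the nodes.

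Put $v=D^{-1}e_n$. The successive divided differences of $\langle v,u(\cdot)\rangle$ are $0,\dots,0,1$. By Newton's interpolation formula, this function vanishes at $t_1,\dots,t_{n-1}$ and equals $\prod_{i<n}(t_n-t_i)$ at $t_n$. Since $|v|\le C$, this proves (5).

Consequently, given $Au(t_1),\dots,Au(t_{n-1})$, the vector $Au(t_n)$ is Gaussian with covariance $s^2I_d$, where $s\ge c\tau\prod_{i<n}|t_n-t_i|$.

*Step 2: frequency decomposition.* Let $\chi$ be a real Schwartz function on $\mathbb R^d$ whose Fourier transform equals $1$ near the origin. Put $\chi_j=2^{jd}\chi(2^j\cdot)$ and
$$w_j=(\chi_{j+1}-\chi_j)*w,$$
where the convolution is in $x$. Since $0\le w\le1$, we have $|w_j|\le C_0$ and $|\nabla_xw_j|\le C_02^j$.

If $Z$ is Gaussian with covariance $s^2I_d$ and any mean, then for every even $N$ and every $t$,
$$|\mathbb E\,w_j(Z,t)|\le C_N(2^js)^{-N}.\tag{6}$$
Indeed, the Fourier transform of $\chi_1-\chi_0$ vanishes near the origin. So $\chi_1-\chi_0$ is obtained by applying the Laplacian $N/2$ times to a Schwartz function. After rescaling, move these derivatives onto the Gaussian density, whose derivatives of order $N$ have $L^1$ norm $O(s^{-N})$.

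*Step 3: a moment bound.* Fix $y\in\mathbb R^d$ and $j\ge1$, and put $r=d+1=n/2$. Divide $[0,1]$ into $M=\lceil4rC_0j^2\rceil$ equal intervals $I$, and let
$$X_I=\int_Iw_j(y-Au(t),t)\,dt .$$
We claim that if $I_1,\dots,I_r$ are distinct and pairwise non-adjacent, then
$$\mathbb E\prod_{i=1}^rX_{I_i}^2\le C\,2^{-(d+1/2)j}.\tag{7}$$

The left side is the integral, over $t_i,t_i'\in I_i$, of
$$\mathbb E\prod_{i=1}^rw_j(y-Au(t_i),t_i)\,w_j(y-Au(t'_i),t'_i).$$
This integrand is bounded by $C_0^n$ in absolute value. Put $\theta=1-1/n$. The set where $|t_i-t_i'|\le2^{-\theta j}$ for every $i$ has measure at most $2^r2^{-\theta rj}=2^r2^{-(d+1/2)j}$.

At almost every other point, the $n$ nodes are distinct and $|t_i-t_i'|>2^{-\theta j}$ for some $i$. The remaining $n-2$ nodes are at distance at least $1/M$ from $t_i$. Condition on the values of $Au$ at all nodes except $t_i$. Step 1 gives $2^js\ge c\tau\,2^{j/n}M^{2-n}$. By (6) with $N=nr$, the integrand is at most $CM^{N(n-2)}2^{-(d+1)j}$ in absolute value. Since $M=O(j^2)$, this proves (7).

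*Step 4: a tail bound.* Suppose that $|T_Aw_j(y)|=|\sum_IX_I|>j^{-2}$. The intervals with $|X_I|\le1/(2Mj^2)$ contribute at most $1/(2j^2)$ in total. Each remaining interval contributes at most $C_0/M$. Hence at least $M/(2C_0j^2)\ge2r$ intervals remain, and $r$ of them are pairwise non-adjacent. Markov's inequality and (7) give
$$\mathbb P\big(|T_Aw_j(y)|>j^{-2}\big)\le M^r(2Mj^2)^{2r}\cdot C\,2^{-(d+1/2)j}\le Cj^C2^{-(d+1/2)j}.$$

Let $R'=R+\eta\|u\|_\infty$. The function $T_Aw_j$ is $C_02^j$-Lipschitz. The ball $|y|\le R'$ has a net of mesh $(C_02^jj^2)^{-1}$ with $O(2^{jd}j^{2d})$ points. Therefore
$$\mathbb P\Big(\sup_{|y|\le R'}|T_Aw_j(y)|>2j^{-2}\Big)\le Cj^C2^{-j/2}.\tag{8}$$

*Step 5: summation.* Choose $J$, independently of $w$, so that the right sides of (8) for $j\ge J$ sum to less than $1/3$ and $\sum_{j\ge J}2j^{-2}\le\eta/2$. Then some $A$ with $|A|\le\eta$ satisfies
$$\sum_{j\ge J}|T_Aw_j(y)|\le\eta/2\qquad\text{for all }|y|\le R'.$$

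Set $\epsilon=\eta/(2\|\chi_J\|_\infty)$. If $\|w\|_1\le\epsilon$, then
$$|T_A(\chi_J*w)|\le\|\chi_J\|_\infty\|w\|_1\le\eta/2 .$$
The identity $w=\chi_J*w+\sum_{j\ge J}w_j$ holds in $L^1$. Hence $T_Aw\le\eta$ almost everywhere on $|y|\le R'$. Outside this ball, $T_Aw$ vanishes. ∎

### 3.3 Proof of Theorem 2.3

**Lemma 3.6.** *Suppose that $m\le d$, or that $\sigma$ is piecewise linear and an $(m,m-d)$-Besicovitch set exists. Then there is a null set $Z\subseteq\mathbb R^m$ such that $\phi(E)$ is nowhere dense, for every network $\phi:\mathbb R^m\to\mathbb R^d$ and every compact set $E$ disjoint from $Z$. If $m\le d$, one can take $Z=\mathbb Q^m$.*

*Proof.* It is enough to show that the compact set $\phi_i(E)$ has empty interior for each branch $\phi_i$.

If $m<d$, this set is null. If $m=d$, then $E$ is nowhere dense because it avoids $\mathbb Q^m$. The critical points of $\phi_i$ in $E$ have a compact null image, by Sard's theorem. The rest of $E$ is a countable union of compact sets, near each of which $\phi_i$ is a diffeomorphism. So $\phi_i(E)$ is meagre, and it has empty interior by Baire's theorem.

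In the remaining case, let $B$ be the Besicovitch set and put $Z=B+\mathbb Q^m$. By splitting $E$ into finitely many compact pieces, we may assume that $\operatorname{diam}E<1/4$. We may also assume that the affine map $\phi_i$ has rank $d$. Its fibres are then translates of a subspace $V$ of dimension $m-d$.

Let $z\in E$. The set $Z$ contains discs of diameter one, parallel to $V$, with centres $z'$ arbitrarily close to $z$. If $|z'-z|<1/4$, then $E$ lies within distance $1/2$ of $z'$. The whole fibre $z'+V$ therefore misses $E$, that is, $\phi_i(z')\notin\phi_i(E)$. So $\phi_i(z)$ is not an interior point of $\phi_i(E)$. ∎

*Proof of Theorem 2.3.* The product of a planar Besicovitch set with $[0,1]^{d-1}$ is a $(d+1,1)$-Besicovitch set. So Lemma 3.6 applies in all the cases considered.

Suppose that $\nu$ is supported on a compact set $E$ disjoint from $Z$, and that $\mu$ is solid. For each $\phi$, there is a ball $S$ disjoint from $\phi(E)$ with $\mu(S)>0$. By (1), $\nu$ is blocked. Inner regularity of Lebesgue measure gives statement 1. It also shows that sources with compact support disjoint from $Z$ are dense in total variation.

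For statement 2, let $N\in\mathbb N$. For each closed ball $S\subseteq\mathbb R^d$, choose $t\ge1$ with $f(t)/t>N^2/|S|$, and put $\beta_N(S)=|S|/(Nt)>0$. For each ball $Q$ with rational centre and radius, define
$$\mathcal F_{N,Q}=\big\{\nu:\ \text{some }\phi\in\Theta_N\text{ has }\phi_\#\nu(S)\ge\beta_N(S)\text{ for all closed balls }S\subseteq Q\big\}.$$

Suppose that $\mu\ge N^{-1}dx$ on $Q$, that $\phi\in\Theta_N$, and that $D_f(\mu\|\phi_\#\nu)\le N$. Then (2) shows that $\nu\in\mathcal F_{N,Q}$. So these countably many sets contain every source that is not blocked. Each is closed, by compactness of $\Theta_N$ and upper semicontinuity. Each is nowhere dense, because it contains no source with compact support disjoint from $Z$.

Finally, consider the densities whose zero set in $[-N,N]^m$ has measure at least $1/N$. They form a closed set, as one sees by passing to an almost everywhere convergent subsequence. This set is nowhere dense, because positive densities are dense. The space of densities is complete, so Baire's theorem finishes the proof. ∎

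### 3.4 Proof of Theorem 2.2

*Statement 1.* Convexity gives $f(t)\le f(0)(1-t)_++f^*(0)(t-1)_+$. Hence $f(0)+f^*(0)>0$ and
$$D_f(\mu\|\gamma)\le(f(0)+f^*(0))\,\mathrm{TV}(\mu,\gamma).$$
By Lemma 3.2, dimension $d$ suffices. If $m<d$, then $\phi(\mathbb R^m)$ is null, so $D_f(\mu\|\phi_\#\nu)=f(0)+f^*(0)$. This last observation is the lower bound of Yang, Li and Wang (2022).

*Statement 2.* Fix any $m$. Choose $\epsilon_j\in(0,1)$ with $2^{-j}f(\epsilon_j)\ge j$. Choose $r_j\in(0,1)$ so that a ball of radius $jr_j$ in $\mathbb R^d$ has volume at most $2^{-j}\epsilon_j/j$. On $\mathbb R^m$, let
$$\nu=\sum_{j\ge1}2^{-j}U_{B(0,r_j)} .$$

Given $\mu$ and $\phi$, let $j$ exceed both the bound on the density of $\mu$ and the Lipschitz constant of $\phi$ on the unit ball. The ball $S$ with centre $\phi(0)$ and radius $jr_j$ has $\phi_\#\nu(S)\ge2^{-j}$ and $\mu(S)\le2^{-j}\epsilon_j$. Since $f$ is nonincreasing on $(0,1]$, (1) gives $D_f(\mu\|\phi_\#\nu)\ge j$. This holds for all large $j$, so the divergence is infinite.

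*Statement 3.* The lower bound follows from Theorem 2.3. By Lemma 3.1(b) and Theorem 3.5, some network is smoothing on $[0,1]$. Lemma 3.4 gives the upper bound.

*Statement 4.* The lower bound follows from Theorem 2.3. For the upper bounds, suppose that (3) holds, and let $u(t)=t$ on $[0,1]^k$. The map
$$A\mapsto V_A=\{(-At,t):t\in\mathbb R^k\}$$
is a smooth chart of $\mathrm{Gr}(d+k,k)$, and surface measure on $V_A$ dominates $dt$. Rescale (3) and use $\|w\|_p\le\|w\|_1^{1/p}$. For $w$ as in Definition 3.3, we obtain
$$\int_{|A|\le1}\|T_Aw\|_{L^\infty}\,dA\le C_R\|w\|_1^{1/p}.$$
So for each $\eta\in(0,1]$ there is a matrix $A$ with
$$|A|\le\eta,\qquad\|T_Aw\|_{L^\infty}\le C_R\,\eta^{-dk}\|w\|_1^{1/p}.\tag{9}$$
Thus $u$ is smoothing, and Lemma 3.4 gives $m^*\le d+k$. Proposition 2.7 supplies the required values of $k$. ∎

### 3.5 Proof of Theorem 2.6

The last assertion follows from Lemma 3.6, which produces a blocked source as in the proof of Theorem 2.3.

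*(b) implies (a).* By Lemma 3.4, it is enough to construct a weak Besicovitch set under the assumption that $u(t)=t$ is not smoothing. So suppose that Definition 3.3 fails for some $R$ and $\eta$. For each $\epsilon>0$, take a function $w$ for which it fails, and an open set $O\supseteq\{w>\eta/2\}$ with $|O|\le3\epsilon/\eta$. For every $|A|\le\eta$, there is then a point $y$ with
$$|y|\le R+\eta\sqrt k\qquad\text{and}\qquad T_A1_O(y)>\eta/2 .$$

Let $G_j$ be the union of the translates $O+(v,0)$ over $v\in j^{-1}\mathbb Z^d\cap[-j,j]^d$. Here $\epsilon$, and hence $O$, is chosen depending on $j$ so that $|G_j|\le2^{-j}$. The Borel set $B=\limsup_jG_j$ is null.

Fix $|A|\le\eta$. The set $Y_j=\{y:T_A1_{G_j}(y)>\eta/2\}$ is open, by Fatou's lemma. It contains a translate of $j^{-1}\mathbb Z^d\cap[-j,j]^d$ by a vector of length at most $R+\eta\sqrt k$. So $\bigcup_{j\ge J}Y_j$ is dense for every $J$. By Baire's theorem, some $y$ lies in infinitely many $Y_j$. The reverse Fatou lemma on $[0,1]^k$ gives $T_A1_B(y)\ge\eta/2$.

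Thus $B$ has a section of positive measure parallel to $V_A$ for every $|A|<\eta$. These subspaces form an open subset of the compact Grassmannian. A finite union of rotated copies of $B$ is therefore a weak Besicovitch set.

*(a) implies (b).* Let $m=d+k$, and suppose that $B$ is a weak $(m,k)$-Besicovitch set. Let $Z$ be the union of the sets $aB+v$ over positive rationals $a$ and $v\in\mathbb Q^m$. It is null. Choose a compact set $E$ of positive measure disjoint from $Z$, and let $\nu=U_E$.

*Step 1: most sections of $E$ are null.* Fix a $k$-dimensional subspace $V$. For $y\in V^\perp$, let $E_y=\{t\in V:y+t\in E\}$, and let $s(y)=|E_y|$ be its $k$-dimensional measure. Compactness of $E$ gives $|E_{y'}\setminus E_y|\to0$ as $y'\to y$. So $s$ is upper semicontinuous, and its points of continuity form a dense $G_\delta$ set. We claim that $s$ vanishes at each of them.

At a point of continuity $y$, we also have $|E_y\setminus E_{y'}|\to0$. Suppose that $s(y)>0$. By the Lebesgue density theorem, $E_y$ fills more than two thirds of some ball $D\subseteq V$. Then $E_{y'}$ fills more than half of $D$ for all $y'$ near $y$.

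Likewise, some section $B_{y_0}$ fills more than two thirds of a ball $D_0\subseteq V$. A dilation followed by a translation maps $y_0+D_0$ onto $y+D$. Approximating this map by rational ones, we find points $y'$ arbitrarily near $y$ for which $Z_{y'}$ fills more than half of $D$. This contradicts $E\cap Z=\emptyset$ and proves the claim.

*Step 2: every network gives some ball little mass.* We have $\phi_\#\nu\le\sum_i(\phi_i)_\#\nu$, where the sum is over the branches of $\phi$. A branch of rank less than $d$ maps into a hyperplane. For a branch of rank $d$, apply Step 1 to the kernel of its linear part. It shows that $(\phi_i)_\#\nu$ has an upper semicontinuous density that vanishes on a dense $G_\delta$ set.

Choose a point of $(0,1)^d$, outside these hyperplanes, at which all these densities vanish. For any $N$, a small enough closed ball $S\subseteq[0,1]^d$ around it satisfies
$$\phi_\#\nu(S)<|S|/N.\tag{10}$$
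By upper semicontinuity, the same ball works for all networks near $\phi$. By compactness of $\Theta_N$, there is $\delta_N>0$ such that each $\phi\in\Theta_N$ satisfies (10) for some ball $S\subseteq[0,1]^d$ with $|S|\ge\delta_N$.

*Step 3: the divergence.* Define
$$f(t)=\sum_{N\ge2}\frac{2N}{\delta_N}\Big(t-\frac N2\Big)_+ .$$
The sum is locally finite. So $f$ is convex and nonnegative, with $f(0)=f(1)=0$ and $f(N)/N\ge N/\delta_N$. By (2) and (10), $D_f(U_d\|\phi_\#\nu)\ge N$ for every $\phi\in\Theta_N$. Each network lies in $\Theta_N$ for all large $N$, so the divergence is always infinite. Hence (a) fails. ∎

### 3.6 Proof of Theorem 2.8

We first fold the source with a sawtooth function (Telgarsky 2016) of random frequency, and then apply (9).

Let $\Lambda(s)=\operatorname{dist}(s,2\mathbb Z)$, $n=\lfloor W/m\rfloor$ and $K=n^L$. On $[0,1]$, the function $\Lambda(ns)$ is computed by one layer of $n$ ReLU neurons. Also $\Lambda(n\Lambda(s))=\Lambda(ns)$ for all $s$. So for $0<\lambda\le K$, the map
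$$\Psi_\lambda(z)=(\Lambda(\lambda z_1),\dots,\Lambda(\lambda z_m))$$
agrees on $[0,1]^m$ with a network in $\mathcal{NN}(W,L)$.

For real $g\in L^2[0,1]$, let $Pg$ be the density of the push-forward of $g(z)\,dz$ under $\Lambda(\lambda\,\cdot)$. Put $G(\xi)=\int_0^1g(z)\cos(\pi\xi z)\,dz$. By Plancherel's theorem, $\int_0^\infty G^2=\frac12\|g\|_2^2$. Since $\cos(\pi j\Lambda(s))=\cos(\pi js)$ for integers $j$, Parseval's identity gives
$$\Big\|Pg-\int_0^1g\Big\|_2^2=2\sum_{j\ge1}G(j\lambda)^2 .$$
Choose $\lambda$ uniformly in $[K/2,K]$. Using $\sum_{x\le j\le2x}1/j\le3/2$ for $x>0$, we get
$$\mathbb E\Big\|Pg-\int_0^1g\Big\|_2^2=\frac4K\int_0^\infty G(\xi)^2\sum_{\xi/K\le j\le2\xi/K}\frac1j\,d\xi\le\frac3K\|g\|_2^2 .$$

Let $P_i$ denote $P$ acting in the $i$-th variable, and let $E_i$ denote averaging in that variable. The density of $(\Psi_\lambda)_\#\nu$ is $\tilde\rho=P_1\cdots P_m\rho$, while $E_1\cdots E_m\rho=1$. These operators are contractions in $L^1$, and those acting in different variables commute. Telescoping gives
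$$\mathbb E\|\tilde\rho-1\|_1\le\sum_{i=1}^m\mathbb E\|(P_i-E_i)\rho\|_2\le m\sqrt{3/K}\,\|\rho\|_2=:\epsilon .$$

Fix $\lambda$ with $\|\tilde\rho-1\|_1\le\epsilon$. Let $w=(1-\tilde\rho)_+$ on the unit cube and $w=0$ elsewhere. Put $\eta=\epsilon^{1/(p(dk+1))}$. We may assume that $\eta$ is smaller than any given constant, since otherwise the assertion is trivial for large $C$.

By (9), some $|A|\le\eta$ has $\|T_Aw\|_{L^\infty}\le C\eta$. So the push-forward of $\tilde\rho$ under $(x,t)\mapsto x+At$ has density at least $1-C\eta$ on the cube $[\sqrt k\eta,\,1-\sqrt k\eta]^d$. Dilate this cube onto $[0,1]^d$. Both affine maps are absorbed into the output layer, and the resulting network satisfies
$$\psi_\#\nu\ge(1-C\eta)(1-2\sqrt k\eta)^d\,U_d\ge(1-C'\eta)\,U_d .$$
This is the first assertion.

For $\phi\in\mathcal{NN}(W,L')$, we have $\phi\circ\psi\in\mathcal{NN}(W,L+L')$ and $(\phi\circ\psi)_\#\nu\ge(1-\Delta)\,\phi_\#U_d$. So the KL divergence increases by at most $-\log(1-\Delta)\le2\Delta$. ∎

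## 4 Conclusion

We have studied how far the universality of generative networks with an arbitrary absolutely continuous source extends to $f$-divergences. The condition $m\ge d$ is sufficient exactly for the bounded divergences. For KL, curved activations need exactly one more dimension, while ReLU needs at least two. For reverse KL, no number of dimensions suffices.

Our analysis has two limitations. The exact ReLU threshold for $d\ge4$ is obtained only conditionally, and Theorem 2.6 shows that proving the value $d+2$ would settle the corresponding case of the Besicovitch conjecture. Also, the blocked sources are rough, so the lower bounds do not apply to Gaussian or uniform noise. It would be interesting to find the weakest regularity of the source under which ReLU networks need only $d+1$ dimensions.

## A Remaining proofs

### A.1 Proof of Proposition 2.4

Let $E_1\subseteq[0,1]\setminus\mathbb Q$ be compact with positive measure. For $m\le d$, the uniform distribution on $E_1^m$ has independent coordinates, and it is blocked by Lemma 3.6 and (1). This proves the lower bound. For curved activations, the upper bound is part of Theorem 2.2.

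Let $\sigma$ be piecewise linear and $\nu=\nu_1\otimes\cdots\otimes\nu_{d+1}$. It is enough to prove (4), because Step 2 in the proof of Lemma 3.4 then applies. By Lemmas 3.1(a) and 3.2, we can push each $\nu_i$ to a measure dominating $(1-w_i)\,dx$ on $[0,1]$, where $0\le w_i\le1$ and $\|w_i\|_1\le\eta^2$. On the unit cube, the product of these measures dominates
$$1-\sum_{i\le d}w_i(x_i)-w_{d+1}(t).$$
Its push-forward under $(x,t)\mapsto x+\eta t(1,\dots,1)$ therefore dominates $(1-d\eta-\eta^2)\,dy$ on $[\eta,1]^d$. After a dilation, we have a network $\psi$ with $\psi_\#\nu\ge(1-C_d\eta)U_d$.

Now approximate $h$ uniformly by the density of a histogram $\sum_j\beta_jU_{R_j}$. Choose disjoint closed boxes $Q_j\subseteq[0,1]^d$ of volumes $(1-\eta)\beta_j$. By Lemma 3.1(a), some network maps each $Q_j$ affinely onto $R_j$. Composing it with $\psi$ and taking $\eta$ small gives (4). ∎

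### A.2 Proof of Lemma 3.1

(a) Let $F_i$ be the affine map on the box $Q_i=\prod_l[a_{il},b_{il}]$, and put
$$\rho_i(z)=\sum_l\big[(a_{il}-z_l)_++(z_l-b_{il})_+\big].$$
This function vanishes on $Q_i$ and is bounded away from zero on the other boxes. For large $M$, the expression
$$\sum_i\big[(F_i(z)-M\rho_i(z))_+-(-F_i(z)-M\rho_i(z))_+\big],$$
read coordinatewise, equals $F$ on the boxes. It is a ReLU network with two hidden layers.

Now let $\sigma$ have a kink at $t_0$, with left and right slopes $\alpha\ne\beta$. For bounded $x$ and small $h>0$,
$$\sigma(t_0+hx)-\sigma(t_0)=h\big(\alpha x+(\beta-\alpha)x_+\big).$$
A second neuron, operating on a piece of nonzero slope, computes $x$. So on bounded sets, each ReLU neuron can be replaced by two $\sigma$-neurons.

(b) There is a point $t_0$ near which $\sigma$ is smooth, with $\sigma'(t_0)\ne0$ and $\sigma''(t_0)\ne0$. As $h\to0$,
$$\frac{\sigma(t_0+hx)-\sigma(t_0)}{h\sigma'(t_0)}\to x,\qquad\frac{\sigma(t_0+hx)-2\sigma(t_0)+\sigma(t_0-hx)}{h^2\sigma''(t_0)}\to x^2,$$
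locally uniformly with all derivatives. Polynomial maps are dense in $C^r(K)$. Since $4xy=(x+y)^2-(x-y)^2$, each polynomial map is computed, at every sufficiently large depth, by a layered network whose neurons apply $x$ or $x^2$. Replace these neurons by the expressions above and let $h\to0$. ∎
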